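\documentclass[conference, a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\cP}{{\mathcal P}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\be}{\mathbf{e}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}

\title{A Short Proof of the Optimal Fair Cooperation Rule for Two Fog Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fog nodes owned by different providers can keep tasks away from the cloud by serving each other's overflow. Consider two bufferless single-server nodes with Poisson arrival rates $\lambda_1\ge\lambda_2>0$ and exponential execution times of mean one. A theorem of Mtibaa states that, if the nodes must exchange tasks at equal rates, their optimal cooperation probabilities are $1$ and $(\lambda_2/\lambda_1)^2$. In this paper we prove the theorem directly from the balance equations, with no determinants or derivatives. The key observation is that fair cooperation mixes the steady state of two independent nodes with a point mass on the state where both are busy, and that the weight of this point mass is the exchange rate. The proof shows that the optimal pair is strictly better for both nodes than every other fair pair, and that it remains Pareto efficient when unfair pairs are admitted.

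\noindent\textbf{Fog computing; fog-to-fog cooperation; loss systems; Pareto efficiency}
\end{abstract}

\section{Introduction}
\label{sec.intro}

A fog node offers low latency only for as long as it has a free server. When it is busy, an arriving task must travel to the cloud, unless a nearby node agrees to run it. Fog-to-fog (f2f) cooperation exploits this second option. If the nodes belong to competing providers, each will expect to receive as much help as it gives.

\noindent\textbf{What Is the Problem?}
In the formulation of Mtibaa~\cite{Mtibaa}, an idle node $n_i$ grants its neighbor's request with a \emph{cooperation probability} $p_i$. The \emph{blocking probability} $b_i(\bp)$ is the fraction of its own clients' tasks that end up in the cloud, and $b_i^0=b_i(\mathbf 0)$. Let $R_i^{in}$ be the rate at which $n_i$ takes on its neighbor's tasks, and $R_i^{out}$ the rate at which the neighbor takes on tasks of $n_i$. For $N=2$ nodes, the providers face the following problem.

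\smallskip
\noindent\textbf{Problem $\cP$:}
\begin{align}
\text{Minimize:}\quad & B(\bp)=[b_1(\bp),b_2(\bp)] \label{P:min}\\
\text{Subject to:}\quad & b_i(\bp)\le b_i^0, && i=1,2, \label{P:gain}\\
& R_i^{in}=R_i^{out}, && i=1,2, \label{P:fair}\\
& 0\le p_i\le 1, && i=1,2. \label{P:box}
\end{align}
Minimization is in the Pareto sense. For the Markov model of Section~\ref{sec.model}, with loads $\lambda_1\ge\lambda_2>0$, Theorem~1 of~\cite{Mtibaa} gives the solution $\bp^*=(1,(\lambda_2/\lambda_1)^2)$.

\noindent\textbf{Why Another Proof?}
The argument in~\cite{Mtibaa} solves the Markov chain for every $\bp$ by Cramer's rule. This expresses $b_1$ as a rational function with eight coefficients, each a polynomial in the loads. The argument then factors the partial derivatives to find their signs, reasons about the angle between two gradients, and checks the constraints at $\bp^*$ by substitution. We show that it is enough to know the steady state of the system \emph{without} cooperation.

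For this two-node model, our contributions are:
\begin{enumerate}
\item A reduction of $\cP$ to the maximization of one number, the exchange rate. This derives $\bp^*$ and proves its uniqueness at the same time.
\item A throughput identity that gives, in a few lines, the Pareto efficiency of $\bp^*$ in the whole square $[0,1]^2$.
\end{enumerate}

Section~\ref{sec.rw} reviews earlier work. Section~\ref{sec.markov} contains the model and the proof, and Section~\ref{sec.conc} discusses its scope.

\section{Related Work}
\label{sec.rw}

Beraldi, Alnuweiri and Mtibaa~\cite{TCC} used cooperation probabilities to obtain fairness among fog providers as the number of nodes tends to infinity. Beraldi and Alnuweiri~\cite{DFR} posed f2f cooperation as an optimization problem with fairness, and proposed a distributed protocol for it. We take the model and the theorem from~\cite{Mtibaa}, where the steady state at $\bp^*$ is also computed. We know~\cite{DFR} only through its abstract, and take no position on priority between the two.

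Outside fog computing, the closest work is that of Nandigam \emph{et al.}~\cite{Nandigam} on partial pooling between two Erlang loss systems. They prove that, in an efficient and mutually beneficial configuration, one provider shares all its servers. Their chain differs from ours because a call returns to its own provider as soon as a server there is free. Their proof uses a product form and the monotonicity of the individual and overall blocking probabilities. Like them, we use the load-weighted overall blocking probability, here in the form of the throughput, but we need no monotonicity in $\bp$. Mete \emph{et al.}~\cite{Mete} obtain a similar boundary result for two single-server queues with cancel-on-start replication.

Treating stationary flows as unknowns, so that the balance equations become linear, is a classical idea. It goes back to the linear programming approach to Markov decision problems~\cite{Manne}, and it underlies the achievable region method for queues and loss networks~\cite{Bertsimas}. What we add are the two identities \eqref{eq:T} and \eqref{eq:mix}, and the proof built on them.

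\section{Fog-to-Fog Cooperation}
\label{sec.markov}

\subsection{Motivation}

Whenever one of two nodes lends its server, the system moves from a state with one busy node to the state with two. Fairness says that the two ways of doing so carry equal flows. Task completions lead back along the same two edges, and they also carry equal flows, since the servers have the same speed. The lending flows can therefore be balanced exactly by placing extra probability on the state with two busy nodes. The proportions among the other states do not change.

\subsection{Cooperative Model for $N=2$ Nodes}
\label{sec.model}

Each node has one server and no buffer. Tasks reach $n_i$ as a Poisson process of rate $\lambda_i>0$, and execution times are exponential with mean one, all independently. An idle node always serves its own clients. A busy node offers an arriving task to its neighbor $n_j$, which, if idle, accepts it with probability $p_j$. Every other task is blocked.

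The state is $s_1s_2$, where $s_i=1$ if $n_i$ is busy and $s_i=0$ otherwise. We write $\pi=(\pi_{00},\pi_{10},\pi_{01},\pi_{11})$ for the steady state. Nodes $n_1$ and $n_2$ accept foreign tasks at rates
\begin{equation}
a_1=p_1\lambda_2\pi_{01},\qquad a_2=p_2\lambda_1\pi_{10}.
\label{eq:a}
\end{equation}
Thus constraint \eqref{P:fair} says that $a_1=a_2$, in which case we call $\bp$ \emph{fair}. The blocking probabilities are
\begin{equation}
\begin{aligned}
b_1&=\pi_{11}+(1-p_2)\pi_{10}=\pi_{11}+\pi_{10}-a_2/\lambda_1,\\
b_2&=\pi_{11}+(1-p_1)\pi_{01}=\pi_{11}+\pi_{01}-a_1/\lambda_2.
\end{aligned}
\label{eq:b}
\end{equation}
With $\Lambda=\lambda_1+\lambda_2$, the balance equations at the states $00$, $10$, $01$ and $11$ read
\begin{subequations}
\label{eq:bal}
\begin{align}
\Lambda\pi_{00}&=\pi_{10}+\pi_{01}, \label{eq:bal00}\\
(1+\lambda_2)\pi_{10}&=\lambda_1\pi_{00}+(\pi_{11}-a_2),\\
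(1+\lambda_1)\pi_{01}&=\lambda_2\pi_{00}+(\pi_{11}-a_1),\\
\lambda_2\pi_{10}+\lambda_1\pi_{01}&=(\pi_{11}-a_1)+(\pi_{11}-a_2). \label{eq:bal11}
\end{align}
\end{subequations}

We use one standard fact: the real solutions of the balance equations of a finite irreducible chain are the multiples of a unique probability vector, whose entries are positive. Our chain is irreducible for every $\bp\in[0,1]^2$.

At $\bp=\mathbf 0$ the nodes are independent, and $n_i$ is busy with probability $b_i^0=\lambda_i/(1+\lambda_i)$. The steady state is then
\[
\pi^0=\frac{(1,\lambda_1,\lambda_2,\lambda_1\lambda_2)}{D},\qquad D=(1+\lambda_1)(1+\lambda_2).
\]

\subsection{Closed Form Solution of $\cP$ for $N=2$ Nodes}

\begin{definition}[Pareto improvement]
A vector $\bq$ improves on $\bp$ if $b_i(\bq)\le b_i(\bp)$ for $i=1,2$, with at least one inequality strict.
\end{definition}

\begin{definition}[Efficiency]
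A vector $\bp\in[0,1]^2$ is efficient if no $\bq\in[0,1]^2$ improves on it. It solves $\cP$ if it is feasible, meaning that it satisfies \eqref{P:gain}--\eqref{P:box}, and no feasible vector improves on it.
\end{definition}

We begin with the problem without constraints \eqref{P:gain} and \eqref{P:fair}.

\begin{property}
\label{prop}
Every $\bp\in[0,1]^2$ with $p_1=1$ or $p_2=1$ is efficient.
\end{property}

\begin{proof}
Let $T=\lambda_1(1-b_1)+\lambda_2(1-b_2)$ be the throughput. For any cooperation vector, \eqref{eq:b} and \eqref{eq:bal11} give
\begin{align*}
T&=\Lambda\pi_{00}+\lambda_1\pi_{01}+\lambda_2\pi_{10}+a_1+a_2\\
&=\Lambda\pi_{00}+2\pi_{11}.
\end{align*}
By \eqref{eq:bal00}, $(1+\Lambda)\pi_{00}=1-\pi_{11}$. Hence
\begin{equation}
(1+\Lambda)\,T=\Lambda+(2+\Lambda)\,\pi_{11}.
\label{eq:T}
\end{equation}
By symmetry, assume $p_1=1$. If $\bq$ improved on $\bp$, it would have a strictly larger $T$, and so a strictly larger $\pi_{11}$. Then \eqref{eq:b} would give
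\[
b_2(\bq)\ge\pi_{11}(\bq)>\pi_{11}(\bp)=b_2(\bp),
\]
a contradiction.
\end{proof}

\begin{theorem}[Solution of $\cP$; cf.\ {\cite[Theorem~1]{Mtibaa}}]
\label{thm}
In the model of Section~\ref{sec.model} with $\lambda_1\ge\lambda_2>0$, the unique solution of $\cP$ is
\[
p_1^*=1,\qquad p_2^*=\Big(\frac{\lambda_2}{\lambda_1}\Big)^2 .
\]
This vector is efficient. Moreover, for $i=1,2$, we have $b_i(\bp^*)<b_i^0$, and $b_i(\bp^*)<b_i(\bp)$ for every feasible $\bp\ne\bp^*$.
\end{theorem}

\begin{proof}
Let $\be=(0,0,0,1)$. When $a_1=a_2=a$, the quantities $\pi_{11}$ and $a$ enter \eqref{eq:bal} only through $\pi_{11}-a$. The system then says exactly that $\pi-a\be$ solves the balance equations without cooperation, that is, that $\pi-a\be$ is a multiple of $\pi^0$. Comparing total masses, a probability vector $\pi$ satisfies \eqref{eq:bal} with $a_1=a_2=a$ if and only if
\begin{equation}
\pi=(1-a)\,\pi^0+a\,\be .
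\label{eq:mix}
\end{equation}

(i) \emph{Both nodes want $a$ to be large.} Let $\bp\in[0,1]^2$ be fair, with exchange rate $a=a_1=a_2$. Substituting \eqref{eq:mix} in \eqref{eq:b} gives
\begin{equation}
b_i=(1-a)b_i^0+a-\frac{a}{\lambda_i}=b_i^0-\frac{a}{\lambda_i(1+\lambda_i)},
\label{eq:gain}
\end{equation}
which is strictly decreasing in $a$.

(ii) \emph{An upper bound on $a$.} Substituting \eqref{eq:mix} in \eqref{eq:a}, and noting that $1-a=D\pi_{00}>0$, gives
\begin{equation}
\frac{Da}{1-a}=p_1\lambda_2^2=p_2\lambda_1^2 .
\label{eq:line}
\end{equation}
Since $p_1\le1$, it follows that
\[
a\le a^*:=\frac{\lambda_2^2}{D+\lambda_2^2}.
\]
Equality forces $p_1\lambda_2^2=p_2\lambda_1^2=\lambda_2^2$, that is, $\bp=\bp^*$.

(iii) \emph{The bound is attained.} We have $\bp^*\in[0,1]^2$ because $\lambda_1\ge\lambda_2$. Let $\pi$ be the probability vector \eqref{eq:mix} with $a=a^*$. At $\bp^*$, both expressions in \eqref{eq:a} equal $(1-a^*)\lambda_2^2/D=a^*$. So $\pi$ satisfies \eqref{eq:bal} and is the steady state at $\bp^*$. Thus $\bp^*$ is fair, with exchange rate $a^*>0$.

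By \eqref{eq:gain}, $b_i(\bp^*)<b_i^0$, so $\bp^*$ is feasible. Every other feasible vector has $a<a^*$ by (ii), and is therefore strictly worse for both nodes by (i). Hence $\bp^*$ is the unique solution of $\cP$. It is efficient by Property~\ref{prop}.
\end{proof}

\noindent\textbf{Understanding the square.}
Equation \eqref{eq:line} explains the exponent in $p_2^*$. Node $n_1$ can borrow a server only when a task reaches it while it alone is busy. The arrival rate contributes one factor $\lambda_1$. Under fairness, the probability of state $10$ is $\lambda_1\pi_{00}$, which contributes another. The opportunities to borrow are thus in the ratio $\lambda_1^2:\lambda_2^2$, and the cooperation probabilities must offset this ratio.

\section{Discussions \& Conclusion}
\label{sec.conc}

The two-node theorem rests on two linear identities. The mixture formula \eqref{eq:mix} alone solves $\cP$. The throughput formula \eqref{eq:T} is needed only to compare $\bp^*$ with unfair vectors, as the last step of the proof in~\cite{Mtibaa} does. We close with two comments on scope.

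\emph{The Full Efficient Set.}
Property~1 of~\cite{Mtibaa} also states the converse of our Property~\ref{prop}: no vector with $p_1,p_2<1$ is efficient. Theorem~\ref{thm} does not need this, but the same idea proves it. The system \eqref{eq:bal} is linear and homogeneous in $(\pi,a_1,a_2)$, and $(\be-\pi^0,1,1)$ is a solution. Starting from the steady state at $\bp$, we obtain another solution
\[
\pi'=\pi+\varepsilon(\be-\pi^0),\qquad a_i'=a_i+\varepsilon .
\]
For small $\varepsilon>0$, $\pi'$ is a positive probability vector, and $p_1'=a_1'/(\lambda_2\pi'_{01})$ and $p_2'=a_2'/(\lambda_1\pi'_{10})$ lie in $(0,1)$. So $\pi'$ is the steady state at $\bp'$, and \eqref{eq:b} shows that each $b_i$ has dropped by $\varepsilon/(\lambda_i(1+\lambda_i))$.

\emph{More Than Two Nodes.}
For $N>2$, it is conjectured in~\cite{Mtibaa}, with numerical support, that the most loaded node cooperates with probability one at the optimum. We do not address this conjecture. The mixture formula relies on every loan leading to the same state, which is special to two nodes.

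\end{document}
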